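# Monotonicity of Fixed Point and Normal Mappings beyond Cocoercivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Li showed that the fixed point map and the normal map of a variational inequality are monotone when the underlying function is cocoercive and the step size lies in a certain interval. In dimension $n\ge2$ we find the condition that is necessary and sufficient for either map to be monotone for every closed convex constraint set, together with the best modulus. The condition is strictly weaker than cocoercivity and admits some functions that are not Lipschitz continuous. It enlarges all of the known step-size ranges of Zhao and Li for strong monotonicity to their exact size. We then give the normal term of the normal map a concave nonlinear weight. On a strongly convex set, a suitable weight makes this map monotone for every monotone $L$-Lipschitz function. For $n\ge2$, no other proper closed convex set with more than one point admits such a weight, and we determine the smallest weight explicitly.

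**Key words.** variational inequalities, fixed point and normal maps, cocoercivity, strongly convex sets, monotone equations

**AMS subject classifications.** 90C33, 47H05, 52A20

## 1. Introduction

Let $K\subseteq\mathbb R^n$ be a nonempty closed convex set, with Euclidean projection $\Pi_K$, and let $f:\mathbb R^n\to\mathbb R^n$. The variational inequality $\mathrm{VI}(K,f)$ asks for $x^*\in K$ with $(x-x^*)^Tf(x^*)\ge0$ for all $x\in K$. It can be written as an equation by means of the fixed point map or Robinson's normal map [10],
$$
\pi_\alpha(x)=x-\Pi_K(x-\alpha f(x)),\qquad
\Phi_\alpha(x)=f(\Pi_K(x))+\alpha(x-\Pi_K(x)),
$$
where $\alpha>0$. The solutions are the zeros of $\pi_\alpha$, and also the projections onto $K$ of the zeros of $\Phi_\alpha$.

We call a map $F$ *$m$-monotone* on $S$ if $(x-y)^T(F(x)-F(y))\ge m\|x-y\|^2$ for all $x,y\in S$. The cases $m=0$ and $m>0$ are monotonicity and strong monotonicity. The function $f$ is *$\beta$-cocoercive* on $S$, where $\beta>0$, if $(x-y)^T(f(x)-f(y))\ge\beta\|f(x)-f(y)\|^2$ on $S$.

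Monotonicity of $f$ does not pass to the two maps. Extending results implicit in Sibony [14] and Gabay [4], Zhao and Li [18, Theorems 2.1 and 2.2] proved that $\pi_\alpha$ is monotone when $f$ is $\beta$-cocoercive and $\alpha\le4\beta$. They proved that it is strongly monotone when $f$ is $c$-monotone and $L$-Lipschitz and $\alpha<4c/L^2$. They obtained parallel results for $\Phi_{1/\alpha}$ and for the perturbation $f+\varepsilon I$, which were used in [3] to derive error bounds.

The composition rules of Bartz, Dao, and Phan [2, Proposition 2.5] and Giselsson and Moursi [5, Theorem 4.2] sharpen the conclusion. For $\alpha<4\beta$ they imply that $\pi_\alpha$ and $\alpha\Phi_{1/\alpha}$ are cocoercive with modulus $1-\alpha/(4\beta)$. See [7] for the tightness of such coefficients in the averaged case. These statements still rest on cocoercivity, so we ask:

**(Q)** What is the weakest condition on $f$ that makes the two maps monotone for every $K$, and can the geometry of $K$ take the place of this condition?

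The following examples, justified in sections 2 and 3, show that cocoercivity is not the answer. In them, $J$ is the rotation of $\mathbb R^2$ by a right angle.

*Example 1.1.* Let $f=cI+\omega J$ with $c,\omega>0$. Cocoercivity gives the range $\alpha\le4c/(c^2+\omega^2)$. In fact $\pi_\alpha$ and $\Phi_{1/\alpha}$ are monotone for every $K$ exactly when $\alpha\le4c/\omega^2$. The ratio of these bounds can be arbitrarily large.

*Example 1.2.* Let $f(x)=(1+\log^2\|x\|)x$ and $f(0)=0$. This function is not Lipschitz continuous near the origin, so it is not cocoercive. Yet $\pi_1$ and $\Phi_1$ are monotone for every $K$.

*Example 1.3.* Let $K$ be the unit disk and $f=J$. No $\Phi_\alpha$ is monotone. If the term $\alpha(x-\Pi_K(x))$ is replaced by the vector of the same direction and of length $\sqrt{\operatorname{dist}(x,K)/2}$, the map becomes monotone, and its zeros still project onto the solutions.

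To state our answer, split each increment of $f$ into a longitudinal and a transversal part. For $d=x-y\ne0$, write
$$
f(x)-f(y)=a\,d+v,\qquad v^Td=0,\qquad b=\|v\|/\|d\|. \tag{1}
$$
Let $G(S)$ be the set of all pairs $(a,b)$ arising from distinct $x,y\in S$. Cocoercivity with $\alpha\le4\beta$ gives $\alpha(a^2+b^2)\le4a$ on $G(S)$. We show in section 2 that for $n\ge2$ the exact condition is
$$
\alpha b^2\le4a\quad\text{for all }(a,b)\in G(S). \tag{2}
$$
We also determine how far from Lipschitz continuous a function satisfying (2) can be. Section 3 characterizes the sets and weights for which the device of Example 1.3 succeeds. Section 4 applies both results to an iterative method.

The points $a\pm ib$ form the scaled relative graph of Ryu, Hannah, and Yin [13], and the estimate in Theorem 2.1(i) below can be viewed as an instance of their product rule. The use of a curved feasible set in place of stronger assumptions on the data goes back to Levitin and Polyak [8]; see [6] for a recent use in variational inequalities. We are not aware of an earlier statement of the criterion (2), or of the weighted normal map and its characterization.

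## 2. The exact condition for monotonicity

Throughout, $S\subseteq\mathbb R^n$ has at least two points. Put
$$
\lambda_\alpha(a,b)=\tfrac12\Big(1+\alpha a-\sqrt{(1-\alpha a)^2+\alpha^2b^2}\Big).
$$
This is the smaller eigenvalue of
$$
A=\begin{pmatrix}\alpha a&-\alpha b/2\\-\alpha b/2&1\end{pmatrix}.
$$
In particular $\lambda_\alpha(a,b)\le\min\{1,\alpha a\}$, and $\lambda_\alpha(a,b)\ge0$ if and only if $\alpha b^2\le4a$. We begin with three elementary facts.

**Lemma 2.1.** (i) *For all $d,z,z'$, with $\zeta=z-z'$,*
$$
d^T(\Pi_K(z)-\Pi_K(z'))\le\tfrac12\big(d^T\zeta+\|d\|\|\zeta\|\big).
$$

(ii) *If $n\ge2$ and $d\neq0$, then for each $\zeta$ there is a unit vector $\nu$ with $\nu^T\zeta\ge0$ and*
$$
d^T(I-\nu\nu^T)\zeta=\tfrac12\big(d^T\zeta+\|d\|\|\zeta\|\big).
$$

(iii) *The pairs $(a,b)$ of a symmetric matrix $M$ with spectrum in $[\mu,\ell]\subset[0,\infty)$ satisfy*
$$
b^2\le(a-\mu)(\ell-a)=(\sqrt\ell-\sqrt\mu)^2a-(a-\sqrt{\mu\ell})^2. \tag{3}
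$$
*Equality holds if $\mu$ and $\ell$ are the only eigenvalues.*

*Proof.* The vector $r=\Pi_K(z)-\Pi_K(z')$ satisfies the standard projection inequality
$$
r^T(\zeta-r)\ge0, \tag{4}
$$
that is, $\|r-\zeta/2\|\le\|\zeta\|/2$. This gives (i).

In (ii), take any unit $\nu\perp d$ if $\zeta$ is a nonnegative multiple of $d$. Otherwise let $\nu$ be the direction of $\zeta/\|\zeta\|-d/\|d\|$. Then $\nu^T\zeta\ge0$ and $(\nu^Td)(\nu^T\zeta)=\frac12(d^T\zeta-\|d\|\|\zeta\|)$.

For (iii), expand $d^T(M-\mu I)(\ell I-M)d\ge0$. ∎

The main result of this section follows. Only its last statement requires continuity.

**Theorem 2.1.** *Let $\alpha>0$ and $m\in\mathbb R$, and consider the condition*
$$
\lambda_\alpha(a,b)\ge m\quad\text{for all }(a,b)\in G(S). \tag{5}
$$

(i) *If (5) holds, then $\pi_\alpha$ is $m$-monotone on $S$ for every $K$, and $\alpha\Phi_{1/\alpha}$ is $m$-monotone on $\mathbb R^n$ for every $K\subseteq S$.*

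(ii) *Conversely, let $n\ge2$. Each of the following implies (5).*

- (a) *$\pi_\alpha$ is $m$-monotone on $S$ whenever $K$ is a hyperplane through the origin.*
- (b) *$S$ is convex, and $\alpha\Phi_{1/\alpha}$ is $m$-monotone on $\mathbb R^n$ whenever $K$ is a segment in $S$.*
- (c) *$S$ is convex, $f$ is continuous, and $\pi_\alpha$ is $m$-monotone on $S$ whenever $K$ is a translate of one fixed ball of positive radius.*

*Proof.* (i) Take distinct $x,y\in S$, use the notation (1), and put
$$
z=x-\alpha f(x),\qquad z'=y-\alpha f(y),\qquad \zeta=z-z'=(1-\alpha a)d-\alpha v.
$$
Lemma 2.1(i) gives
$$
d^T(\pi_\alpha(x)-\pi_\alpha(y))\ge\|d\|^2-\tfrac12\big(d^T\zeta+\|d\|\|\zeta\|\big)=\lambda_\alpha(a,b)\|d\|^2. \tag{6}
$$
This proves the assertion for $\pi_\alpha$.

For the normal map, take any $x,y$ and set $p=\Pi_K(x)$, $q=\Pi_K(y)$, $d=p-q$, and $e=x-y-d$. By (4), $d^Te\ge0$. We must show that
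$$
E=\alpha(x-y)^T(\Phi_{1/\alpha}(x)-\Phi_{1/\alpha}(y))-m\|x-y\|^2
$$
is nonnegative. If $d=0$, then $E=(1-m)\|e\|^2\ge0$. Otherwise apply (1) to $p,q$. Since $m\le\min\{1,\alpha a\}$,
$$
\begin{aligned}
E&=(\alpha a-m)\|d\|^2+(1+\alpha a-2m)d^Te+\alpha v^Te+(1-m)\|e\|^2\\
&\ge(\alpha a-m)\|d\|^2-\alpha b\|d\|\|e\|+(1-m)\|e\|^2.
\end{aligned}\tag{7}
$$
The last expression is a value of the quadratic form of $A-mI$, which is positive semidefinite by (5).

(ii)(a) Given $x,y$, choose $\nu$ by Lemma 2.1(ii) and let $K=\nu^\perp$. Then (6) is an equality, and (5) follows.

(b) Given distinct $p,q\in S$, let $K=[p,q]$, and choose a unit $\nu\perp d$ with $v=-b\|d\|\nu$. For $x=p+\eta\nu$ and $y=q$, the first line of (7) becomes
$$
0\le E=(\alpha a-m)\|d\|^2-\alpha b\|d\|\eta+(1-m)\eta^2.
$$
Since $\eta\in\mathbb R$ is arbitrary, $A-mI$ is positive semidefinite.

(c) Let $R$ be the radius. Given $x,y$, choose $\nu$ by Lemma 2.1(ii), and place the ball so that $z'$ is a boundary point with outer normal $\nu$. Since $\nu^T\zeta\ge0$,
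$$
\Pi_K(z)-\Pi_K(z')=R\,\frac{R\nu+\zeta}{\|R\nu+\zeta\|}-R\nu=(I-\nu\nu^T)\zeta+o(\|\zeta\|),
$$
uniformly in $\nu$. Hence for each $\epsilon\in(0,1)$ there is $\delta>0$ such that
$$
d^T\zeta+(1-\epsilon)\|d\|\|\zeta\|\le2(1-m)\|d\|^2 \tag{8}
$$
for all $x,y\in S$ with $\|\zeta\|\le\delta$.

For arbitrary $x,y\in S$, cut $[y,x]$ into $N$ equal pieces. If $N$ is large, the increments $\zeta_i$ of $I-\alpha f$ over these pieces have norm at most $\delta$. Thus
$$
d^T\zeta_i+(1-\epsilon)\|d\|\|\zeta_i\|\le2(1-m)\|d\|^2/N.
$$
Summation and the triangle inequality give (8) for $x,y$. Letting $\epsilon\to0$ and using the equality in (6), we obtain (5). ∎

For $f$ monotone on $S$, define
$$
\alpha^*=\inf\{4a/b^2:(a,b)\in G(S),\ b>0\},\qquad \inf\emptyset=\infty.
$$

**Corollary 2.1.** *Let $n\ge2$ and let $S$ be convex. Consider either the family of maps $\pi_\alpha$ on $S$, with $K$ arbitrary, or the family of maps $\Phi_{1/\alpha}$ on $\mathbb R^n$, with $K\subseteq S$.*

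(i) *All its members are monotone if and only if (2) holds, that is, $f$ is monotone on $S$ and $\alpha\le\alpha^*$.*

(ii) *Its members are strongly monotone with a common modulus if and only if $f$ is strongly monotone on $S$ and $\alpha<\alpha^*$.*

*The "if" parts hold for all $n$ and $S$.*

*Proof.* Part (i) is the case $m=0$ of Theorem 2.1. If $a\ge c>0$ on $G(S)$ and $\alpha<\alpha^*$, then
$$
\lambda_\alpha(a,b)\ge\frac{\det A}{\operatorname{tr}A}\ge\frac{\alpha c}{1+\alpha c}\Big(1-\frac{\alpha}{\alpha^*}\Big)>0.
$$
Conversely, (5) with $m>0$ gives $a\ge m/\alpha$ and $\alpha b^2\le4(1-m)a$ on $G(S)$. Hence $\alpha<\alpha^*$. ∎

We now return to the four settings of [18]. In rows 3 and 4 of the table, the two maps are formed with $f+\varepsilon I$ in place of $f$, where $\varepsilon>0$.

| | Hypothesis on $f$ over $S$ | Range for $\pi_\alpha$ in [18] | Threshold $\bar\alpha$ |
|---|---|---|---|
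| 1 | $\beta$-cocoercive | $\alpha\le4\beta$ | $4\beta$ |
| 2 | $c$-monotone, $L$-Lipschitz, $0<c<L$ | $\alpha<4c/L^2$ | $4c/(L^2-c^2)$ |
| 3 | $\beta$-cocoercive | $\alpha\le4\beta/(1+2\beta\varepsilon)$ | $4\beta\big(\sqrt{1+\beta\varepsilon}+\sqrt{\beta\varepsilon}\big)^2$ |
| 4 | monotone, $L$-Lipschitz | $\alpha<4\varepsilon/(L+\varepsilon)^2$ | $4\varepsilon/L^2$ |

**Corollary 2.2.** (i) *In each row, if $K\subseteq S$ and $\alpha\le\bar\alpha$, then $\pi_\alpha$ is monotone on $S$ and $\Phi_{1/\alpha}$ is monotone on $\mathbb R^n$. In rows 2–4 they are strongly monotone when $\alpha<\bar\alpha$.*

(ii) *Let $n\ge2$, let $K$ be any closed convex set other than a point or $\mathbb R^n$, and let $\alpha>\bar\alpha$. For each of the two maps, there is an affine $f$ satisfying the hypothesis of the row for which that map is not monotone on $\mathbb R^n$.*

*Proof.* (i) Adding $\varepsilon I$ to $f$ raises $a$ by $\varepsilon$ and leaves $b$ unchanged. So $a\ge c$ and $b^2\le L^2-c^2$ in row 2, while $a\ge\varepsilon$ and $b\le L$ in row 4. Cocoercivity means $b^2\le a(1/\beta-a)$. Therefore (3) holds in row 3 with $\mu=\varepsilon$ and $\ell=\varepsilon+1/\beta$, and $4/(\sqrt\ell-\sqrt\mu)^2=\bar\alpha$. Row 1 is the case $\varepsilon=0$. In all rows $\alpha^*\ge\bar\alpha$, and Corollary 2.1 applies.

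(ii) In rows 1 and 3 let $M=\operatorname{diag}(\ell,\mu,\dots,\mu)$. In rows 2 and 4 let $M=cI+\sqrt{L^2-c^2}\,J$ and $M=\varepsilon I+LJ$, with $J$ padded by zeros. Each of these matrices has $\alpha^*=\bar\alpha$. Hence there is $d$ with $Md=ad+v$ and $\alpha b^2>4a$.

There are a point $p\in K$ and orthonormal vectors $\xi,\nu$ such that $\pm\xi$ lie in the tangent cone $T$ of $K$ at $p$ and $\nu$ is normal to $K$ at $p$. If $K$ has empty interior, take $p$ in its relative interior. Otherwise the boundary is locally the graph of a convex function, and we take a point of differentiability. The directional derivative of $\Pi_K$ at $p$ is $\Pi_T$ [17]. Thus, for $\sigma\in\mathbb R$ and $\eta\ge0$,
$$
\Pi_K\big(p+s(\sigma\xi+\eta\nu)\big)=p+s\sigma\xi+o(s)\qquad(s\downarrow0). \tag{9}
$$
Take $x\mapsto QMQ^T(x-p)$, with $Q$ orthogonal, as $f$ in rows 1 and 2 and as $f+\varepsilon I$ in rows 3 and 4. Both maps then vanish at $p$.

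For $\pi_\alpha$, let $\zeta=d-\alpha Md$ and let $\nu_0$ be given by Lemma 2.1(ii). Choose $Q$ with $Q\nu_0=\nu$ and $Q(I-\nu_0\nu_0^T)\zeta\in\mathbb R\xi$. For $x=p+sQd$, (9) yields
$$
s^{-2}(x-p)^T\pi_\alpha(x)\to\lambda_\alpha(a,b)\|d\|^2<0.
$$
For the normal map, choose $Q$ with $Qd\in\mathbb R\xi$ and $Qv=-b\|d\|\nu$. For $x=p+s(Qd+\frac12\alpha b\|d\|\nu)$, (9) yields
$$
s^{-2}(x-p)^T\Phi_{1/\alpha}(x)\to(a-\alpha b^2/4)\|d\|^2<0.\qquad ∎
$$

Condition (2) places no explicit upper bound on $a$. Nevertheless, for $n\ge2$ it forces Lipschitz continuity up to a squared logarithm. This is reminiscent of the modulus $r\log(1/r)$ of Reimann's quasiconformal deformations [9].

**Theorem 2.2.** *Let $n\ge2$, and let $f$ satisfy (2) with $S=\mathbb R^n$. For every bounded set $B$ there is a constant $C$ such that*
$$
\|f(x)-f(y)\|\le C\,r\log^2(1/r)\qquad(y\in B,\ \ 0<r=\|x-y\|\le\tfrac12).
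$$
*Moreover, $\|f(x)\|=O(\|x\|\log^2\|x\|)$ as $\|x\|\to\infty$. Both orders are attained by $f(x)=\alpha^{-1}(1+\log^2\|x\|)x$, $f(0)=0$, which satisfies (2).*

*Proof.* Consider a triangle $y$, $y+d_1$, $y+d_2$ with $d_1\perp d_2$ and $\|d_2\|=2\|d_1\|>0$. Put $d_3=d_2-d_1$, and let $a_id_i+v_i$ be the increments (1) along the three sides. The third increment is the second minus the first, so
$$
(a_2-a_3)d_2+(a_3-a_1)d_1=v_1+v_3-v_2.
$$
Let $\bar a=\max a_i$ and $\underline a=\min a_i\ge0$. By (2), the right side has norm at most $2(3+\sqrt5)\sqrt{\bar a/\alpha}\,\|d_1\|$. Since $d_1\perp d_2$,
$$
\bar a-\underline a\le|a_2-a_3|+|a_3-a_1|\le3(3+\sqrt5)\sqrt{\bar a/\alpha}\le16\sqrt{\bar a/\alpha}.
$$
As $\bar a-\underline a\ge\sqrt{\bar a}\,(\sqrt{\bar a}-\sqrt{\underline a})$, it follows that
$$
|\sqrt{a_1}-\sqrt{a_2}|\le16/\sqrt\alpha. \tag{10}
$$

The function $f$ is monotone on all of $\mathbb R^n$, hence bounded on bounded sets [12]. So $a$ is bounded over the pairs $y,y+d$ with $y\in B$ and $1\le\|d\|<2$. Start from any $d=x-y$ of length $r$, and repeatedly turn it by a right angle while doubling or halving its length. We reach such a pair in at most $1+|\log_2r|$ steps. By (10), the original pair satisfies $\sqrt a\le C_0(1+|\log r|)$. Both estimates now follow from
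$$
\|f(x)-f(y)\|\le\big(a+2\sqrt{a/\alpha}\big)r.
$$

For the example, put $l=\log\|x\|$. At $x\ne0$ the Jacobian is symmetric, with eigenvalues $(1+l^2)/\alpha$ and $(1+l)^2/\alpha$. Both $\sqrt{1+l^2}$ and $|1+l|$ lie within $1$ of $|l|$. Hence the Jacobian satisfies (2), by Lemma 2.1(iii).

For fixed $d$, the set of vectors $ad+v$ with $v\perp d$ and $\alpha\|v\|^2\le4a\|d\|^2$ is closed and convex. It therefore contains $f(y+d)-f(y)=\int_0^1f'(y+sd)d\,ds$ whenever the segment misses the origin. The remaining pairs follow by continuity. ∎

## 3. Normal maps on strongly convex sets

A nonzero skew-symmetric matrix violates (2) for every $\alpha$. To reach all monotone Lipschitz functions we must therefore change the map.

By a *weight* we mean a continuous, concave, unbounded function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ that is $C^1$ on $(0,\infty)$. Such a function satisfies $0<\psi'(t)\le\psi(t)/t$. Define $\Psi(u)=\psi(\|u\|)u/\|u\|$, with $\Psi(0)=0$, and
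$$
\Phi^\psi(x)=f(\Pi_K(x))+\Psi(x-\Pi_K(x)).
$$
The weight $\psi(t)=\alpha t$ gives $\Phi_\alpha$. Every weight requires one projection and one value of $f$, taken at a point of $K$.

The map $\Psi$ is continuous and takes each normal cone $N_K(p)$ bijectively onto itself. Since $p$ solves $\mathrm{VI}(K,f)$ exactly when $-f(p)\in N_K(p)$, the projection $\Pi_K$ maps the zeros of $\Phi^\psi$ bijectively onto the solutions. At $u=t\nu$, with $t>0$ and $\|\nu\|=1$, the derivative of $\Psi$ is
$$
D=\frac{\psi(t)}t(I-\nu\nu^T)+\psi'(t)\nu\nu^T\succeq\psi'(t)I. \tag{11}
$$

We say that $K$ has *curvature at least* $\kappa\ge0$ if
$$
u^T(p-q)\ge\frac\kappa2\|u\|\|p-q\|^2\qquad(p,q\in K,\ u\in N_K(p)). \tag{12}
$$
Every $K$ has curvature at least $0$. For $\kappa=1/R$, condition (12) says that $\|q-p+R\nu\|\le R$ for every $q\in K$ and every unit normal $\nu$ at $p$. For $K\ne\mathbb R^n$ and $n\ge2$, this is equivalent to $K$ being an intersection of closed balls of radius $R$ [16, Proposition 3.3]. Such sets are called *strongly convex*. Ellipsoids and their finite intersections are examples.

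**Theorem 3.1.** *Let $K$ have curvature at least $\kappa\ge0$, let $f$ be continuous and monotone on $K$, and let $\psi$ be a weight. If*
$$
b^2\le4(1+\kappa t)\big(a+\kappa\psi(t)\big)\psi'(t)\quad\text{for all }(a,b)\in G(K)\text{ and }t>0, \tag{13}
$$
*then $\Phi^\psi$ is monotone on $\mathbb R^n$.*

For $\kappa=0$ and $\psi(t)=t/\alpha$, condition (13) is (2). For $\kappa>0$ it can hold even when $a=0<b$.

*Proof.* We first show that at each $x\notin K$,
$$
h^T\big(\Phi^\psi(x+h)-\Phi^\psi(x)\big)\ge-o(\|h\|^2)\qquad(h\to0). \tag{14}
$$
Write $x=p+t\nu$ and $x+h=q+t'\nu'$, where $p,q$ are the projections and $\nu,\nu'$ are unit vectors. Put $d=q-p$ and $e=h-d=t'\nu'-t\nu$. Then $\|d\|$, $\|e\|$, and $|t'-t|$ are at most $\|h\|$, and $\|\nu'-\nu\|=O(\|h\|)$. Below, $\psi$ and $\psi'$ are evaluated at $t$. With $D$ as in (11), the left side of (14) equals
$$
h^T(f(q)-f(p))+h^TDe+o(\|h\|^2).
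$$
If $d=0$, then (14) is clear. Otherwise write
$$
f(q)-f(p)=ad+v,\qquad e=\tau d+w,\qquad v,w\perp d.
$$
Applying (12) at $p$ and at $q$ gives
$$
\tau\ge\tau_0:=\kappa(t+t')/2\ge0.
$$
Since $h=(1+\tau)d+w$, both $(1+\tau)\|d\|$ and $\|w\|$ are at most $\|h\|$.

From $\nu^Td\le0\le\nu'^Td$ we get $|\nu^Td|\le(\nu'-\nu)^Td=O(\|h\|\|d\|)$. Thus $Dd=(\psi/t)d+O(\|h\|\|d\|)$, and
$$
\begin{aligned}
h^TDe&=(1+\tau)\tau\,d^TDd+(1+2\tau)w^TDd+w^TDw\\
&=(1+\tau)\tau\frac\psi t\|d\|^2+w^TDw+O(\|h\|^3).
\end{aligned}
$$
Up to $o(\|h\|^2)$, the left side of (14) is therefore
$$
(1+\tau)\Big(a+\tau\frac\psi t\Big)\|d\|^2+w^Tv+w^TDw
\ \ge\ \Big[(1+\tau_0)\Big(a+\tau_0\frac\psi t\Big)-\frac{b^2}{4\psi'}\Big]\|d\|^2.
$$
Here we used $a\ge0$ and $D\succeq\psi'I$, and minimized over $w$.

Replacing $\tau_0$ by $\kappa t$ changes the last expression by $O((1+a)\|h\|\|d\|^2)$. This is $o(\|h\|^2)$, because $a\|d\|\le\|f(q)-f(p)\|\to0$. After the replacement the bracket is nonnegative by (13). This proves (14).

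Now take any $x,y$ and consider the continuous function
$$
\varphi(s)=(y-x)^T\Phi^\psi(x+s(y-x)),\qquad0\le s\le1.
$$
The values of $s$ with $x+s(y-x)\in K$ form a closed interval, possibly empty. There $\varphi$ is nondecreasing, since $\Phi^\psi=f$ on $K$. On the at most two remaining intervals, (14) shows that the lower right Dini derivative of $\varphi$ is nonnegative, so $\varphi$ is nondecreasing there too. Hence $\varphi(1)\ge\varphi(0)$. ∎

For the converse we need a local test for strong convexity. Tests of this kind are known; see [16], and [1] for one in terms of projections. We include a proof of the form that we use. Let $\mathcal N$ be the set of pairs $(p,\nu)$ with $p\in K$ and $\nu$ a unit normal at $p$.

**Lemma 3.1.** *Let $n\ge2$ and $R>0$. Suppose that every element of $\mathcal N$ has a neighborhood in $\mathcal N$ in which any two pairs satisfy $\|p'-p''\|\le R\|\nu'-\nu''\|$. Then $K$ has curvature at least $1/R$.*

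*Proof.* Let $U$ be the set of unit normals of $K$, and let $h_K$ be the support function. For $\nu\in U$, the points at which $\nu$ is normal form the convex set $\partial h_K(\nu)$. By hypothesis its points are isolated, so it is a single point. By [11, Theorems 23.4, 25.1, and 25.5], $U$ is the intersection of the unit sphere with the interior of $\operatorname{dom}h_K$, and the point $\nabla h_K(\nu)$ depends continuously on $\nu\in U$. The hypothesis now shows that this dependence is locally $R$-Lipschitz.

Fix $(p,\nu)\in\mathcal N$ and a unit $\xi\perp\nu$, and put $\nu(\theta)=\nu\cos\theta+\xi\sin\theta$. If $\nu(\theta)\in U$ on $[0,\theta_1)$, then $p(\theta)=\nabla h_K(\nu(\theta))$ is $R$-Lipschitz there. It has a limit at $\theta_1$, at which $\nu(\theta_1)$ is normal. Since $U$ is relatively open, $p(\theta)$ is therefore defined and $R$-Lipschitz on all of $[0,\pi]$.

The function $\theta\mapsto\nu(s)^Tp(\theta)$ is maximal at $\theta=s$, so $\dot p(s)\perp\nu(s)$ for almost every $s$. Hence, for $q\in K$ and $0\le\theta\le\pi$,
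$$
\nu(\theta)^T(q-p)\le\nu(\theta)^T(p(\theta)-p)\le R\int_0^\theta\sin(\theta-s)\,ds=R(1-\cos\theta).
$$
That is, $\nu(\theta)^T(q-p+R\nu)\le R$. Every unit vector has the form $\nu(\theta)$ for some $\xi$ and $\theta$, so $\|q-p+R\nu\|\le R$. ∎

**Theorem 3.2.** *Let $n\ge2$, let $K$ be neither a point nor $\mathbb R^n$, let $L>0$, and let $\psi$ be a weight. The following are equivalent.*

(i) *$\Phi^\psi$ is monotone on $\mathbb R^n$ for every $f$ that is monotone and $L$-Lipschitz on $K$.*

(ii) *$\Phi^\psi$ is monotone on $\mathbb R^n$ for every $f(x)=Mx$ with $M^T=-M$ and $\|M\|\le L$.*

(iii) *$K$ has curvature at least $\kappa$ for some $\kappa>0$ such that*
$$
4\kappa(1+\kappa t)\psi(t)\psi'(t)\ge L^2\quad\text{for all }t>0. \tag{15}
$$

*Proof.* If (iii) holds, then $a\ge0$ and $b\le L$ give (13), and (i) follows. Clearly (i) implies (ii).

Assume (ii). For $t>0$, let $k(t)$ be the positive root of
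$$
4k(1+kt)\psi(t)\psi'(t)=L^2.
$$
It depends continuously on $t$.

The map $\Pi_K$ is nonexpansive and is the gradient of a convex function. Thus at almost every $x=p+t\nu\notin K$ it has a symmetric derivative $P$ with $0\preceq P\preceq I$. Also $P\nu=0$, because $\Pi_K$ is constant along the normal ray. We claim that
$$
\|P\|\le\frac1{1+t\,k(t)}. \tag{16}
$$
We may suppose $P\ne0$. Write $\|P\|=1/(1+ts)$ with $s\ge0$, and let $\xi\perp\nu$ be a corresponding unit eigenvector. Take
$$
M=L(\xi\nu^T-\nu\xi^T),\qquad h=(1+ts)\xi+\eta\nu.
$$
Then $Ph=\xi$, $(I-P)h=ts\xi+\eta\nu$, and $M\xi=-L\nu$. The derivative of the monotone map $\Phi^\psi$ at $x$ is $MP+D(I-P)$. Therefore
$$
0\le h^T\big(MP+D(I-P)\big)h=s(1+ts)\psi(t)-L\eta+\psi'(t)\eta^2
$$
for all $\eta$. The discriminant condition gives $s\ge k(t)$, which is (16).

Fix $t_0>0$, a number $0<k<k(t_0)$, and $(p,\nu)\in\mathcal N$. By (16), $\Pi_K$ is Lipschitz with constant $1/(1+t_0k)$ on a small ball about $p+t_0\nu$. So any two pairs of $\mathcal N$ near $(p,\nu)$ satisfy
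$$
(1+t_0k)\|p'-p''\|\le\|p'-p''\|+t_0\|\nu'-\nu''\|,
$$
that is, $k\|p'-p''\|\le\|\nu'-\nu''\|$. By Lemma 3.1, $K$ has curvature at least $k$.

Passing to the limit in (12), we see that $K$ has curvature at least $\kappa=\sup_{t>0}k(t)$. This number is finite, because $K$ has a boundary point and a second point. Since $\kappa\ge k(t)$ for every $t$, (15) holds. ∎

**Corollary 3.1.** *Under the assumptions of Theorem 3.2 on $n$, $K$, and $L$, a weight with property (i) exists if and only if $K$ is strongly convex. If $K$ has curvature at least $1/R$, then both*
$$
\psi(t)=L\sqrt{Rt/2}\qquad\text{and}\qquad\psi_*(t)=LR\sqrt{\tfrac12\log(1+t/R)}
$$
*have this property. If $R$ is the smallest such radius, every weight with the property is at least $\psi_*$ everywhere. No linear weight has the property.*

*Proof.* Both functions are weights and satisfy (15) with $\kappa=1/R$, the second with equality. Let $R$ be smallest. The left side of (15) increases with $\kappa$, so every weight with property (i) satisfies (15) with $\kappa=1/R$. This says $(\psi^2)'\ge(\psi_*^2)'$, and integration gives $\psi\ge\psi_*$. A linear weight violates (15) as $t\to0$. ∎

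The corollary also bears on perturbed maps. The map $\Phi^\psi+\varepsilon I$ is the weighted normal map of $f+\varepsilon I$ for the weight $\psi(t)+\varepsilon t$. On a strongly convex set, for monotone $L$-Lipschitz $f$ and $\psi$ as above, it is $\varepsilon$-monotone for every $\varepsilon>0$, with $\psi$ fixed. By row 4 of Corollary 2.2, a linear weight that serves all these functions needs slope at least $L^2/(4\varepsilon)$, which is unbounded as $\varepsilon\to0$.

## 4. Application: An iterative algorithm for VI(K, f)

As in [18], our monotonicity results allow the use of the inexact Newton method of Solodov and Svaiter [15] for an equation $F(x)=0$.

**Algorithm 4.1** ([15]). Fix $x^0\in\mathbb R^n$, $\rho,\sigma\in(0,1)$, and $\gamma\in[0,1)$. For $k=0,1,\dots$, perform the following steps.

1. *Newton step.* Select a positive semidefinite matrix $H_k$ and $\mu_k>0$. Find $d^k$ with $\|F(x^k)+(H_k+\mu_kI)d^k\|\le\gamma\mu_k\|d^k\|$. Stop if $d^k=0$.
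2. *Line search.* Let $y^k$ be the first of the points $x^k+\rho^jd^k$, $j=0,1,\dots$, with $-F(y^k)^Td^k\ge\sigma(1-\gamma)\mu_k\|d^k\|^2$.
3. *Projection.* Let $x^{k+1}$ be the projection of $x^k$ onto $\{x:F(y^k)^T(x-y^k)=0\}$.

Assume that the $H_k$ are bounded and that $C_1\|F(x^k)\|\le\mu_k\le C_2$ for positive constants $C_1,C_2$. By [15, Theorem 2.1], if $F$ is continuous and monotone and has a zero, the iterates stop at a zero or converge to one. We count finite termination as convergence.

**Theorem 4.1.** *Let $f$ be continuous, and choose $H_k$ and $\mu_k$ as above. In each of the following cases, $\Pi_K(x^k)$ converges to a solution of $\mathrm{VI}(K,f)$ from any starting point.*

(i) *The problem is solvable, (2) holds with $S=\mathbb R^n$, and $F=\pi_\alpha$.*

(ii) *The problem is solvable, (2) holds with $S=K$, and $F=\Phi_{1/\alpha}$.*

(iii) *$K\ne\mathbb R^n$ has curvature at least $1/R$, $f$ is monotone and $L$-Lipschitz on $K$ with $L>0$, and $F=\Phi^\psi$ with $\psi(t)=L\sqrt{Rt/2}$.*

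*Proof.* In each case $F$ is continuous, and it is monotone by Theorem 2.1 or Theorem 3.1. In case (iii) the set $K$ is compact, so the problem is solvable by Brouwer's theorem. Thus $F$ has a zero in all three cases, and the iterates converge to a zero. Its projection onto $K$ solves $\mathrm{VI}(K,f)$. ∎

Cases (i) and (ii) cover the cocoercive problems of [18, Theorem 3.1]. Case (iii) includes nonzero skew-symmetric problems, which satisfy no cocoercivity condition.

## 5. Conclusions

For $n\ge2$, the inequality $\alpha b^2\le4a$ is exactly what is needed for the fixed point and normal maps to be monotone for all closed convex constraint sets. It gives step-size thresholds that are sharp, over each of the four function classes considered, on every constraint set other than a point or the whole space. With a nonlinear weight, the normal map needs only monotonicity and Lipschitz continuity of $f$, and among proper sets with more than one point this happens precisely on the strongly convex ones.

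Our necessity results concern families of sets or of functions. For a single pair $(K,f)$, the maps may be monotone even when these conditions fail.
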